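\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Definition}{{\bf Definition}}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\aff}{\mathrm{aff}\,}
\newcommand{\dv}{\mathrm{div}\,}

\begin{document}
\title{Markov Chain Monte Carlo\\ in Quasi-Regular Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quasi-regular case is a singular learning problem whose real log canonical
threshold and singular fluctuation are both known. Yamada and Watanabe
therefore proposed it as a test problem for Markov chain Monte Carlo. We ask
how long a sampler needs in such a case, and whether the test can tell. For
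$n$ observations, we prove that the relaxation time and the worst-case mixing
time of the Gibbs sampler have order $(\log n)^2$, and we express the limit
law of the relaxation time by Neumann eigenvalues of simplices. The smallest
relaxation time among all random walk Metropolis algorithms has order
$(\log n)^3$, whereas normal proposals need a power of $n$. These orders hold
whenever the Kullback--Leibler distance is comparable to a sum of squared
monomials, has no coordinatewise trap, and has multiplicity at least two. With
multiplicity one, the Gibbs relaxation time is bounded. Finally, we show that
the Gibbs sampler reproduces both invariants of a quasi-regular case while it
is still confined to a set of vanishing posterior probability.
\end{abstract}

\section{Introduction}

The posterior distribution of a layered or latent-variable model is usually
computed by Markov chain Monte Carlo (MCMC). For a regular model, asymptotic
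normality gives bounds on the number of steps, from a warm start, that do not
grow with the sample size $n$ \cite{AZ,BC}. For a singular model this argument
is not available, and it is hard to know whether a run was long enough.

Yamada and Watanabe \cite{YW} introduced the quasi-regular cases, in which the
Kullback--Leibler distance is comparable to $u_1^2+\cdots+u_g^2$ and the $u_j$
are products of disjoint groups of the $d$ parameters. They showed that the
real log canonical threshold $\lambda$, the singular fluctuation $\nu$ and the
multiplicity $m$ are
\[
\lambda=\nu=g/2,\qquad m=d-g+1.
\]
They suggested using these values to evaluate the burn-in and the length of an
MCMC run, and left this for future study. The suggestion raises two questions.
How many steps does a sampler need in a quasi-regular case? Has a sampler that
returns $g/2$ converged?

The closest earlier results on singular models concern acceptance rates. Nagata
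and Watanabe \cite{NW} obtained the exchange ratio of the exchange Monte Carlo
method. Nagata and Mototake \cite{NM} studied the acceptance rate of Metropolis
updates with normal proposals, including the quasi-regular example
$w_1^2w_2^2$, and used it to choose the step size. Acceptance rates do not
determine the speed of convergence. That speed has been studied for targets
concentrating on a smooth manifold \cite{BRTP}, on a line \cite{GO}, or at a
boundary point \cite{WCC}. In a quasi-regular case the posterior concentrates
instead where several manifolds cross.

In this paper we answer both questions. For $m\geq 2$ the relaxation times have
the orders
\[
\mbox{Gibbs sampler: }(\log n)^2,\qquad
\mbox{best random walk Metropolis: }(\log n)^3.
\]
We prove this for a class of monomial singularities that contains all
quasi-regular cases, with no conjugacy assumption. In this class the Gibbs
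relaxation time is bounded if and only if $m=1$. Thus it is decided by the
multiplicity and not by $\lambda$. In quasi-regular cases we also find the
leading constant, which is random, and the limit of the whole bottom of the
spectrum. The answer to the second question is negative.

\section{Framework of Bayes Learning}

This section fixes the notation and the assumptions.

\subsection{Posterior Distribution and Its Invariants}

Let $X_1,\dots,X_n$ be independent with density $q(x)$. Let $p(x|w)$ be a model
with $w\in W=[-1,1]^d$ and $p(x|0)=q(x)$. The prior density $\varphi$ is
positive and Lipschitz on $W$, and $0<\beta<\infty$ is fixed. Put
\[
f(x,w)=\log\frac{q(x)}{p(x|w)},\quad K(w)=\EE[f(X,w)],\quad
K_n(w)=\frac1n\sum_{l=1}^n f(X_l,w).
\]
We write $\pi_n$ for the posterior distribution and for its density,
\[
\pi_n(w)=\frac{e^{-U_n(w)}}{Z_n},\qquad
U_n(w)=\beta nK_n(w)-\log\frac{\varphi(w)}{\varphi(0)},
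\]
and set $\pi_n=0$ outside $W$. The invariants $\lambda$, $m$ and $\nu$ are
characterized by \cite{W09}
\[
\int e^{-nK}\varphi\,dw\asymp\frac{(\log n)^{m-1}}{n^{\lambda}},\qquad
\nu=\lim_{n\to\infty}\frac\beta2\,
\EE\sum_{l=1}^n\Var_{\pi_n}[\log p(X_l|w)].
\]
Let $w^{i,s}$ be the point $w$ with its $i$th coordinate replaced by $s$. The
following conditions are assumed throughout.
\begin{itemize}
\item[(A1)] All $p(\cdot|w)$ have the same support. The function $f(x,\cdot)$
extends holomorphically to a fixed complex neighborhood of $W$, on which
$|f|\leq H(x)$, and $\int H(x)^2\sup_{w\in W}p(x|w)\,dx<\infty$.
\item[(A2)] $\EE[f(X,w)^2]\leq CK(w)$ on $W$ for some constant $C$.
\item[(A3)] If $K(w)>0$, then $K(w^{i,s})<K(w)$ for some $i$ and
$s\in[-1,1]$.
\end{itemize}
Conditions like (A1) and (A2) are standard \cite{W09,W18}. Condition (A3)
excludes remote coordinatewise minima, which can trap a sampler even in a
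regular model.

\subsection{Quasi-Regular Cases}

\begin{Definition}{\bf (Quasi-Regular Case \cite{YW})}
Partition $\{1,\dots,d\}$ into blocks $\Lambda_1,\dots,\Lambda_g$ of sizes
$k_1,\dots,k_g$, and put $u_j=\prod_{i\in\Lambda_j}w_i$. The pair $(q,p)$ is in
a quasi-regular case if $c_1|u|^2\leq K(w)\leq c_2|u|^2$ on $W$ for some
$c_1,c_2>0$.
\end{Definition}

In such a case $K(w)=\frac12u\cdot Iu+o(|u|^2)$ as $w\to0$, for a positive
definite $g\times g$ matrix $I$ (Lemma \ref{L:form}). We put $v=\sqrt n\,u$.
For $\xi\in\RR^g$, let $\cN_\xi$ be the normal distribution with density
proportional to $e^{-U^\circ_\xi(v)}$, where
\[
U^\circ_\xi(v)=\beta\Bigl(\frac12v\cdot Iv-\xi\cdot v\Bigr).
\]

\subsection{Two Samplers}

One step of the {\em Gibbs sampler} chooses $i$ uniformly and draws $w_i$ from
its conditional distribution under $\pi_n$. Its transition operator is
$P=d^{-1}\sum_iP_i$, where $P_i$ is the orthogonal projection of $L^2(\pi_n)$
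onto the functions that do not depend on $w_i$. Its Dirichlet form is
\[
\cE(F)=\langle F,(1-P)F\rangle=\frac1d\sum_{i=1}^d\|F-P_iF\|^2 .
\]
Let $0=\gamma_{n,0}\leq\gamma_{n,1}\leq\cdots$ be the min--max values of
$\cE(F)/\|F\|^2$. The relaxation time and the mixing time are
\[
\tau_n=\frac1{\gamma_{n,1}}=\sup_F\frac{\Var_{\pi_n}F}{\cE(F)},\qquad
t^{\rm mix}_n=\min\Bigl\{t;\ \sup_{w\in W}\|P^t(w,\cdot)-\pi_n\|_{TV}
\leq\frac14\Bigr\}.
\]

Let $Q$ be a symmetric probability measure on $\RR^d$, which may depend on $n$
and on the data. The {\em random walk Metropolis algorithm} proposes $w+z$ with
$z\sim Q$ and accepts it with probability $\min\{1,\pi_n(w+z)/\pi_n(w)\}$. Its
Dirichlet form is
\[
\cE_Q(F)=\frac12\iint(F(w+z)-F(w))^2\min\{\pi_n(w),\pi_n(w+z)\}\,dw\,Q(dz),
\]
and its relaxation time is $\tau_n(Q)=\sup_F\Var_{\pi_n}F/\cE_Q(F)$. We denote
by $Q_n^*$ the proposal that moves one uniformly chosen coordinate by an
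increment $z$ with density
\[
\frac{1}{2\log(2n+1)}\cdot\frac1{|z|+1/n}\qquad(|z|\leq2).
\]
All these times depend on the data. In the theorems, $O(\cdot)$ and $\asymp$
mean that the corresponding ratios are bounded in probability.

\section{Main Results}

The orders of magnitude can be determined in a class wider than the
quasi-regular one.

\begin{Definition}{\bf (Monomial Case)}
Let $A$ be a nonempty finite set of nonzero multi-indices and
$M(w)=\max_{a\in A}|w^a|$. The pair $(q,p)$ is in a monomial case if
$c_1M^2\leq K\leq c_2M^2$ on $W$ for some $c_1,c_2>0$. Its {\em scale polytope}
$\Delta$ is the set of minimizers of $\theta_1+\cdots+\theta_d$ subject to
$\theta\geq0$ and $a\cdot\theta\geq1$ for all $a\in A$.
\end{Definition}

\noindent{\bf Remarks.} (1) The minimum is $2\lambda$, and $\dim\Delta=m-1$.
This is the known Newton polyhedron rule \cite{Lin,Var}; it also follows from
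Lemma \ref{L:tube}.\\
(2) A quasi-regular case is monomial, and its scale polytope is a product of
simplices,
\[
\Delta=\Delta_1\times\cdots\times\Delta_g,\qquad
\Delta_j=\Bigl\{(\theta_i)_{i\in\Lambda_j};\ \theta_i\geq0,\
\sum_{i\in\Lambda_j}\theta_i=1\Bigr\}.
\]
(3) In a monomial case, (A3) holds automatically after $W$ is replaced by a
small enough cube about the origin. See the proof of Lemma \ref{L:descent}.

\vskip3mm\noindent{\bf Example 1.} Consider regression on
$ax^2+b\tanh(cx)$ with standard normal noise, true function zero, and a
compactly supported input density. This is quasi-regular with $u=(a,bc)$
\cite{YW}. Conditions (A1) and (A2) are immediate, and (A3) follows from
$a\,\partial_aK+b\,\partial_bK=2K$.

\vskip3mm\noindent{\bf Example 2.} Take instead the regression function
$\sum_{i=1}^dw_iw_{i+1}x_i$, with $d\geq3$, $w_{d+1}=w_1$ and bounded
orthonormal inputs. Then $K=\frac12\sum_iw_i^2w_{i+1}^2$ is monomial and
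$\lambda=d/4$. The polytope $\Delta$ is a point for odd $d$ and a segment for
even $d$.

\begin{Theorem}{\bf (Main Theorem).}\label{T:main}
Assume that $(q,p)$ is in a monomial case.
\begin{itemize}
\item[(i)] If $m=1$, then $\tau_n\asymp1$, $t_n^{\rm mix}=O(\log n)$ and
$\tau_n(Q_n^*)=O(\log n)$.
\item[(ii)] If $m\geq2$, then
\[
\tau_n\asymp t_n^{\rm mix}\asymp(\log n)^2,\qquad
\inf_Q\tau_n(Q)\asymp\tau_n(Q_n^*)\asymp(\log n)^3 .
\]
\item[(iii)] If $m\geq2$, then for each $N$ there is $\delta>0$ with the
following property. With probability tending to one, $\tau_n(Q)\geq n^\delta$
for every mixture $Q$ of $N$ centered, possibly degenerate, normal
distributions.
\end{itemize}
In particular, (ii) and (iii) apply to every quasi-regular case with $d>g$.
\end{Theorem}

Part (iii) covers normal proposals with any covariance matrix, and
coordinatewise normal proposals with any step sizes.

In a quasi-regular case the constant can be identified. Define
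\begin{equation}\label{eq:limitform}
\sigma_j^2(\xi)=\EE_{\cN_\xi}\bigl[\Var(\log|v_j|\mid v_{-j})\bigr],\qquad
\cE_\xi(h)=\sum_{j=1}^g\sigma_j^2(\xi)\int_\Delta|\nabla_jh|^2d\theta .
\end{equation}
Here $v_{-j}$ is $v$ without $v_j$, $\nabla_j$ is the gradient along
$\Delta_j$, and $d\theta$ is Lebesgue measure on the affine hull $\aff\Delta$,
normalized so that $\Delta$ has mass one. Let
$0=\mu_0(\xi)<\mu_1(\xi)\leq\cdots$ be the eigenvalues of $\cE_\xi$ on
$H^1(\Delta)$. Let $\alpha(k)$ be the first positive Neumann eigenvalue of the
regular simplex with $k$ vertices and edge length $\sqrt2$. For example,
$\alpha(2)=\pi^2/2$ and $\alpha(3)=8\pi^2/9$.

\begin{Theorem}\label{T:const}
Assume that $(q,p)$ is in a quasi-regular case with $d>g$, and let $\xi$ be
normal with mean zero and covariance $I$. For every $k$,
$(\log n)^2\gamma_{n,k}$ converges in law to $4\mu_k(\xi)/d$. In particular,
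\[
\frac{\tau_n}{(\log n)^2}\ \longrightarrow\
\max_{j:\,k_j\geq2}\ \frac{d}{4\,\alpha(k_j)\,\sigma_j^2(\xi)}
\qquad\mbox{in law.}
\]
\end{Theorem}

The last theorem concerns the test of \cite{YW}. For a run
$w^{(1)},\dots,w^{(t_n)}$, let $\widehat\Var$ be the sample variance over the
run, and put
\[
\hat\nu=\frac\beta2\sum_{l=1}^n\widehat\Var[\log p(X_l|w)],\qquad
\hat\lambda=\beta^2\,\widehat\Var\Bigl[\sum_{l=1}^n\log p(X_l|w)\Bigr].
\]

\begin{Theorem}\label{T:test}
Assume that $(q,p)$ is in a quasi-regular case with $d>g$. Start the Gibbs
sampler at $w_i=n^{-\theta_i^0/2}$, where $\theta^0$ is in the relative
interior $\Delta^\circ$ of $\Delta$. If $t_n\to\infty$ and
$t_n=o((\log n)^2)$, then
\[
\hat\nu\to g/2,\qquad\hat\lambda\to g/2\qquad\mbox{in probability.}
\]
Nevertheless, with probability tending to one the whole run lies in a
nonrandom set $S_n$ such that $\pi_n(S_n)\to0$ in probability.
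\end{Theorem}

\section{Proofs}

We write $L=\log\sqrt n$ and $y_i=-\log|w_i|$, so that $W$ corresponds to
$y\geq0$. Two published results are used.

The first is Hoffman's bound \cite{Hof}. For a fixed matrix $D$, the distance
from a point $y$ to a nonempty set $\{y';\ Dy'\leq b\}$ is at most
$C\max_k(Dy-b)_k^+$, with $C$ independent of $b$ and $y$.

The second concerns a log-concave probability measure $\rho$ on $\RR^d$
(\cite[Theorems 1.1 and 1.2]{Bob}; see also \cite{KLS}). For every $y_0$ and
every smooth $\Phi$,
\begin{equation}\label{eq:KLS}
\Var_\rho\Phi\leq C\int|y-y_0|^2d\rho\int|\nabla\Phi|^2d\rho .
\end{equation}
If $\rho$ is supported in a ball of radius $r$, then the boundary measure of
any Borel set $S$ satisfies
\begin{equation}\label{eq:iso}
\rho^+(S)\geq\frac{1}{2r}\,\rho(S)\log\frac1{\rho(S)}.
\end{equation}

\subsection{Shape of the Posterior Distribution}

The first lemma reduces the theorems to deterministic statements. Its second
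half is a version of Lemmas 2--4 of \cite{YW}, with coefficients that may
depend on $w$ and not only on $u$.

\begin{Lemma}\label{L:form}
In a monomial case, $K$ is a finite sum $\sum_bw^bJ_b(w)$ with $J_b$ smooth and
$|w^b|\leq M(w)^2$ on $W$. For each $\epsilon>0$ there is $B$ such that, for
every $n$, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:B1}
|U_n(w)-\beta nK(w)|\leq B(1+\sqrt n\,M(w))\qquad(w\in W).
\end{equation}
In a quasi-regular case, $f(x,w)=u\cdot e(x,w)$ with $|e|+|\nabla_we|\leq CH$.
The matrix $I=\EE[e(X,0)e(X,0)^T]$ is positive definite,
$K=\frac12u\cdot Iu+O(|w||u|^2)$, and $\xi_n=-n^{-1/2}\sum_le(X_l,0)$ converges
in law to $\xi$. Together with (\ref{eq:B1}) we may require
\begin{equation}\label{eq:B2}
|\xi_n|\leq B,\qquad
|U_n(w)-U^\circ_{\xi_n}(v)|\leq B|w|(1+|v|^2)\qquad(w\in W).
\end{equation}
\end{Lemma}
(Proof) Let $\Gamma=\mathrm{conv}(A)+\RR_+^d$. Every exponent $b$ in the
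$L^2(q)$-valued Taylor series of $f$ at $0$ lies in $\Gamma$. Otherwise some
$\theta$ with positive entries has $\theta\cdot b<\min_{a\in A}\theta\cdot a$.
Along $w_i=r_it^{\theta_i}$, for generic $r$, the ratio
$\|f(\cdot,w)\|_{L^2(q)}/M(w)$ would then diverge as $t\to0$, contrary to (A2).

Let $N$ be the largest entry of the vectors in $A$. Apply Taylor's formula with
remainder of order $N$ in each variable. This gives
$f=\sum_{b\in\{0,\dots,N\}^d}w^be_b(x,w)$, where $e_b$ is holomorphic and
bounded by $CH(x)$ near $W$. The term $w^be_b$ collects the exponents $b'$ with
$\min(b_i',N)=b_i$ for all $i$. If $b'$ dominates a convex combination of $A$,
then so does this truncation. Hence only $b\in\Gamma$ occur, and for these
$|w^b|\leq M(w)$. The same argument with $2A$ gives the expansion of $K$, with
$b\in2\Gamma$.

The functions $n^{-1/2}\sum_l\{e_b(X_l,w)-\EE e_b(X,w)\}$ are holomorphic with
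bounded second moments. By Cauchy's formula, their $C^1(W)$ norms are bounded
in probability. This proves (\ref{eq:B1}).

In a quasi-regular case, a monomial with exponent in $\Gamma$ is divisible by
some $u_j$, and one with exponent in $2\Gamma$ by some $u_ju_k$. Thus
$f=u\cdot e$ and $K=\frac12u\cdot J(w)u$ with $J$ smooth and symmetric. By (A1),
$K=\EE[f+e^{-f}-1]$, and the integrand is at most $\frac12f^2\max(1,e^{-f})$.
Let $w\to0$ with the direction of $u$ fixed. Dominated convergence gives
$\EE e(X,0)=0$ and $J(0)=I$, which is positive definite since
$K\geq c_1|u|^2$. The central limit theorem and the $C^1$ bound give the
remaining claims. (Q.E.D.)

\vskip3mm
From now on we fix $B$ and consider data satisfying (\ref{eq:B1}), and also
(\ref{eq:B2}) in a quasi-regular case. Positive constants $c,C$ may depend on
$B$, but not on $n$ or on such data, and $n$ is large. By (\ref{eq:B1}),
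\begin{equation}\label{eq:U}
cnM^2-C\leq U_n\leq CnM^2+C.
\end{equation}
The next lemma says that $y$ is spread over a tube about $L\Delta$. Limits of
this kind are known for degenerating volume forms \cite{BJ}.

\begin{Lemma}\label{L:tube}
We have $\dim\Delta=m-1$. The density $\tilde\pi_n$ of $y$ under $\pi_n$
satisfies
\[
\tilde\pi_n(y)\leq CL^{1-m}e^{-c\,\dist(y,L\Delta)},\qquad
\tilde\pi_n\geq cL^{1-m}\ \mbox{ on }L\Delta+[0,1]^d .
\]
If $\theta_i$ is not constant on $\Delta$, then the density of $y_i$ is at most
$C/L$.
\end{Lemma}
(Proof) For the moment, define $2\lambda$ as the minimum in Definition 2 and
$m$ as $\dim\Delta+1$. On each orthant $dw=e^{-|y|_1}dy$. Put
$s=(L-\min_aa\cdot y)^+=\log^+(\sqrt nM)$. Hoffman's bound gives
\[
\dist(y,L\Delta)\leq C\{(|y|_1-2\lambda L)^++s\}.
\]
Also $|y|_1\geq2\lambda\min_aa\cdot y\geq2\lambda(L-s)$, and
$U_n\geq ce^{2s}-C$ by (\ref{eq:U}). Therefore
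\[
U_n+|y|_1-2\lambda L\geq(|y|_1-2\lambda L)^+-2\lambda s+ce^{2s}-C
\geq c\,\dist(y,L\Delta)-C.
\]
On $L\Delta+[0,1]^d$ the left side is at most $C$, and this set has volume at
least $cL^{m-1}$.

A maximal $1$-separated subset of $L\Delta$ has at most $CL^{m-1}$ points.
Hence $\int e^{-c\,\dist(y,L\Delta)}dy\leq CL^{m-1}$ and
$Z_n\asymp L^{m-1}e^{-2\lambda L}$, which gives both bounds. The same estimate
with $nK$ in place of $U_n$ identifies $\lambda$ and $m$. If $\theta_i$ is not
constant, each slab $\{k\leq y_i<k+1\}$ contains at most $CL^{m-2}$ of the
points. Integrating the upper bound over a hyperplane $y_i=\mbox{const}$ gives
the last claim. (Q.E.D.)

\vskip3mm
Next we show that one coordinate move can always reduce $K$ by a fixed factor.

\begin{Lemma}\label{L:descent}
There is $\eta>0$ with the following property. If $K(w)>0$, there are $i$ and
an interval $\cT\subset[-1,1]$ such that $K(w^{i,s})\leq(1-\eta)K(w)$ for
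$s\in\cT$, and either
\begin{itemize}
\item[(a)] $\cT\subset\{rw_i;\ \frac12\leq r\leq1\}$, $|\cT|\geq\eta|w_i|$ and
$|w_i|\geq\eta M(w)^2$, or
\item[(b)] $|\cT|\geq\eta$.
\end{itemize}
\end{Lemma}
(Proof) Otherwise there are points $w^{[k]}\to w^*$ at which the claim fails
with $\eta=1/k$. If $K(w^*)>0$, then (A3) and continuity give (b) near $w^*$
with a fixed $\eta$, a contradiction.

Suppose $K(w^*)=0$. Put $M_k=M(w^{[k]})\to0$ and $S=\{i;\ w_i^*=0\}$. Along a
subsequence, $(w^{[k]})^b/M_k^2$ has a limit $t_b$ for each $b$ in the
expansion of $K$. Let $r_i\in[\frac12,1]$ for $i\in S$ and $r_i=1$ otherwise.
Uniformly in such $r$,
\[
M_k^{-2}K(r_1w_1^{[k]},\dots,r_dw_d^{[k]})\ \longrightarrow\
\Phi(r)=\sum_bt_bJ_b(w^*)r^b ,
\]
and $\Phi({\bf1})\geq c_1$.

Put $\theta_i^{[k]}=\log|w_i^{[k]}|/\log M_k^2$ if $i\in S$ and
$w_i^{[k]}\neq0$, and $\theta_i^{[k]}=0$ otherwise. Then
$b\cdot\theta^{[k]}\to1$ whenever $t_b\neq0$. A linear image of $\RR_+^S$ is
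closed, so some $\theta\in\RR_+^S$ satisfies $b\cdot\theta=1$ for all these
$b$. It follows that
\[
\sum_{i\in S}\theta_i\,\partial_i\Phi({\bf1})=\Phi({\bf1})>0 .
\]
Choose $i\in S$ with $\partial_i\Phi({\bf1})>0$. For some $\eta>0$, changing
only $r_i$ gives $\Phi\leq(1-2\eta)\Phi({\bf1})$ on a subinterval of
$[\frac12,1]$. Moreover some $b$ has $t_b\neq0$ and $b_i\geq1$, so that
$|w_i^{[k]}|\geq|(w^{[k]})^b|\geq cM_k^2$. Thus (a) holds with a fixed $\eta$
for large $k$, again a contradiction.

This second argument does not use (A3). It shows that (a) holds whenever $K(w)$
is positive and small enough, which proves Remark (3). (Q.E.D.)

\subsection{Orders of the Relaxation and Mixing Times}

We compare both samplers with a single quadratic form. For $R\geq1$ let
$W_R=\{w\in W;\ \sqrt nM(w)\leq R\}$. Constants may now depend on $R$. By
(\ref{eq:U}) and Lemma \ref{L:tube}, the restriction of $\pi_n$ to $W_R$ is
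comparable to the uniform probability measure on $W_R$. The section of $W_R$
through $w\in W_R$ in direction $i$ is an interval $[-s_i(w),s_i(w)]$ with
$s_i(w)\geq1/n$.

For $w,w'\in W$ that differ only in coordinate $i$, put
$\bar w_i=\max(|w_i|,|w_i'|)$ and
\[
\kappa_i(w,w')=1+\frac{{\bf1}\{w,w'\in W_R\}}{s_i(w)}
+\frac{{\bf1}\{\frac12\leq w_i'/w_i\leq2,\ \bar w_i\geq1/n\}}{\bar w_i}.
\]
Define
\[
\cD(F)=\sum_i\iint(F(w)-F(w'))^2\min\{\pi_n(w),\pi_n(w')\}\,
\kappa_i(w,w')\,dw_i'\,dw .
\]
The kernel is symmetric, $\int\kappa_i\,dw_i'\leq6$, and
$\kappa_i\leq8/(|w_i-w_i'|+1/n)$. Since $P_iF(w)=P_iF(w')$, we may replace $F$
by $F-P_iF$ in the $i$th term. These facts give
\begin{equation}\label{eq:compare}
\cD(F)\leq24d\,\cE(F),\qquad\cD(F)\leq CL\,\cE_{Q_n^*}(F).
\end{equation}
The following two lemmas control a function outside and inside $W_R$.

\begin{Lemma}\label{L:tail}
For each $\epsilon>0$ and all sufficiently large $R$,
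\[
\int_{W\setminus W_R}F^2d\pi_n\leq C\cD(F)+\epsilon\|F\|^2
\qquad(F\in L^2(\pi_n)).
\]
\end{Lemma}
(Proof) Let $w\notin W_R$, and take $i$ and $\cT$ from Lemma \ref{L:descent}.
For $w'=w^{i,s}$ with $s\in\cT$ we have $M(w')\leq CM(w)$. Hence by
(\ref{eq:B1}),
\[
U_n(w)-U_n(w')\geq cnM(w)^2-C(1+\sqrt nM(w)),
\]
with constants independent of $R$. Given $N\geq1$, take $R$ so large that the
right side exceeds $\log N$ and $\eta R^2\geq1$. In case (a) we then have
$|w_i|\geq1/n$. So in both cases
\[
\sum_i\int{\bf1}\{\pi_n(w')\geq N\pi_n(w)\}\,\kappa_i(w,w')\,dw_i'\geq\eta .
\]
Multiply by $F(w)^2\pi_n(w)$, use $F(w)^2\leq2(F(w)-F(w'))^2+2F(w')^2$, and
integrate over $w\notin W_R$. We obtain
\[
\eta\int_{W\setminus W_R}F^2d\pi_n\leq2\cD(F)+\frac{12d}{N}\|F\|^2 .
\]
It remains to choose $N$ large. (Q.E.D.)

\vskip3mm
Let $\rho$ be the law of $y$ when $w$ is uniform on $W_R$. Its density is
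proportional to $e^{-|y|_1}$ on the polyhedron
$\{y\geq0;\ a\cdot y\geq L-\log R\mbox{ for }a\in A\}$. Hence $\rho$ is
log-concave. Also $\rho\leq C\tilde\pi_n$.

\begin{Lemma}\label{L:smooth}
For each $F\in L^2(\pi_n)$ there is a smooth function $\bar F(y)$, nonnegative
if $F$ is, such that $\int|\bar F|\,d\rho\leq C\int|F|\,d\pi_n$ and
\[
\int_{W_R}(F(w)-\bar F(y))^2d\pi_n+\int|\nabla\bar F|^2d\rho\leq C\cD(F).
\]
\end{Lemma}
(Proof) Let $A_iF$ be the uniform average of $F$ over the section of $W_R$ in
direction $i$, and put $F_i=F-A_iF$. By Jensen's inequality and the second term
of $\kappa_i$,
\begin{equation}\label{eq:Fi}
\sum_i\int_{W_R}F_i^2\,d\pi_n\leq C\cD(F).
\end{equation}
Let $\chi$ be a smooth probability density supported in $[0,1]$. Let
$r_i=\pm e^{-z_i}$ be independent, with fair signs and $z_i\sim\chi$. Extend
$F$ by zero and define
\[
\bar F(y)=\EE\,F(r_1e^{-y_1},\dots,r_de^{-y_d}).
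\]
Multiplying any subset of the coordinates by the $r_i$ maps $W_R$ into itself,
with Jacobian at least $e^{-d}$ in absolute value. So it increases the
$\pi_n$-integral over $W_R$ of a nonnegative function by at most a constant
factor. This gives the $L^1$ bound.

Pass from $w$ to $(r_1w_1,\dots,r_dw_d)$ one coordinate at a time. The $i$th
increment of $F$ is a difference of two values of $F_i$. Thus (\ref{eq:Fi})
bounds the first integral. Finally, $\partial_i\bar F$ is obtained by replacing
$\chi(z_i)$ by $-\chi'(z_i)$ in the definition of $\bar F$. Since
$\int\chi'=0$, we may then replace $F$ by $F_i$, and (\ref{eq:Fi}) bounds the
second integral. (Q.E.D.)

\vskip3mm\noindent{\bf (Proof of Main Theorem)}
Fix $R$ so that Lemma \ref{L:tail} holds with $\epsilon=1/2$.

\vskip2mm\noindent{\em Upper bounds on relaxation times.}
Put $T=1$ if $m=1$ and $T=L$ if $m\geq2$. For $y_0\in L\Delta$,
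Lemma \ref{L:tube} gives $\int|y-y_0|^2d\rho\leq CT^2$. Let
$F_0=\int\bar Fd\rho$. By (\ref{eq:KLS}) and Lemma \ref{L:smooth},
$\int_{W_R}(F-F_0)^2d\pi_n\leq CT^2\cD(F)$. Lemma \ref{L:tail}, applied to
$F-F_0$, yields $\Var_{\pi_n}F\leq CT^2\cD(F)$. By (\ref{eq:compare}),
\[
\tau_n\leq CT^2,\qquad\tau_n(Q_n^*)\leq CLT^2 .
\]

\noindent{\em Lower bounds on relaxation times.}
Always $\tau_n\geq1$. Let $m\geq2$, choose $i$ such that $\theta_i$ is not
constant on $\Delta$, and take $F=y_i$. Its density is at most $C/L$, so
$\Var_{\pi_n}F\geq cL^2$. The function $2\lambda L-\sum_{k\neq i}y_k$ does not
depend on $w_i$. Hence
\[
\cE(F)\leq\int(|y|_1-2\lambda L)^2d\pi_n
\leq d\int\dist(y,L\Delta)^2d\pi_n\leq C,
\]
and $\tau_n\geq cL^2$.

In $\cE_Q$, the moves that decrease $|w_i|$ contribute as much as those that
increase it. The density of $w_i$ at $s$ is at most $C/(L|s|)$. Therefore
\[
\cE_Q(F)\leq\frac CL\int Q(dz)\int_{\RR}
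\Bigl(\log^+\frac{|s|}{|s+z_i|}\Bigr)^2\frac{ds}{|s|}.
\]
The inner integral vanishes for $z_i=0$. By scaling, it has the same value for
all $z_i\neq0$. That value is finite: for $z_i=1$ the integrand is supported in
$s\leq-1/2$, has a logarithmic singularity at $-1$, and is $O(|s|^{-3})$ at
infinity. Thus $\tau_n(Q)\geq cL^3$ for every $Q$.

\vskip2mm\noindent{\em Normal proposals.}
Let $\varsigma_1,\dots,\varsigma_N$ be the standard deviations of $z_i$ in the
components of $Q$. Divide the range of $\theta_i$ on $\Delta$ into $N+1$ equal
intervals, and call their length $5\delta$. One of them, $[s,s+5\delta]$, has
no point $-(\log\varsigma_k)/L$ in its interior. Let $F=h(y_i/L)$, where $h$ is
$1$ on $[s+2\delta,s+3\delta]$, is $0$ outside $[s+\delta,s+4\delta]$, and is
linear in between. The lower bound of Lemma \ref{L:tube} gives
$\Var_{\pi_n}F\geq c$.

As a function of $w_i$, $F$ has Lipschitz constant at most $Ce^{(s+4\delta)L}$.
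So a component with $\varsigma_k\leq e^{-(s+5\delta)L}$ contributes at most
$Ce^{-2\delta L}$ to $\cE_Q(F)$. By symmetry, a component with
$\varsigma_k\geq e^{-sL}$ contributes at most
\[
\sup_w\EE[F(w+z)^2]\leq Ce^{-(s+\delta)L}/\varsigma_k\leq Ce^{-\delta L}.
\]
Hence $\tau_n(Q)\geq cn^{\delta/2}$. As $\delta$ does not depend on $B$, (iii)
holds with exponent $\delta/3$.

\vskip2mm\noindent{\em Lower bound on the mixing time.}
For $t=t_n^{\rm mix}$, the operator $F\mapsto P^tF-\int Fd\pi_n$ has norm at
most $1/2$ on $L^\infty$. By self-adjointness and interpolation the same holds
on $L^2$. So $(1-1/\tau_n)^t\leq1/2$, and $t\geq(\tau_n-1)\log2$.

\vskip2mm\noindent{\em Upper bound on the mixing time.}
We first show that $O(L)$ steps from any point produce a component with
polynomially bounded density. Put $G=nK$ and $G_i(w)=\min_sG(w^{i,s})$. For
$0<\epsilon\leq1/2$, (\ref{eq:B1}) gives
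$|U_n-\beta G|\leq\epsilon\beta G+C_\epsilon$. As $K$ is Lipschitz,
$G(w^{i,s})\leq G_i(w)+C$ for $s$ in an interval of length $1/n$. So the
conditional density of the new value $s$ of $w_i$ is at most
\begin{equation}\label{eq:cond}
Cn\exp\{-\beta(1-\epsilon)G(w^{i,s})+\beta(1+\epsilon)G_i(w)\}.
\end{equation}
Jensen's inequality gives $(1-\epsilon)P_iG\leq(1+\epsilon)G_i+CL$. All $G_i$
are at most $G$, and one of them is at most $(1-\eta)G$ by
Lemma \ref{L:descent}. For small $\epsilon$ we obtain
\[
P_iG\leq3G+CL,\qquad PG\leq(1-c)G+CL .
\]
Since $G\leq Cn$, after $t_0=O(L)$ steps $\EE G\leq CL$ from every starting
point.

With probability $d^{-d}$ the next $d$ steps update the coordinates $1,\dots,d$
in this order. Given this, Markov's inequality shows that, with probability at
least $1/2$, all $d+1$ states involved have $G\leq CL$. On this event each of
the $d$ densities (\ref{eq:cond}) is at most $n^C$, and $\pi_n\geq n^{-C}$ at
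the last state. Therefore
\begin{equation}\label{eq:minor}
P^{t_0+d}(w,\cdot)\geq\tfrac12d^{-d}F_w\,\pi_n,\qquad
0\leq F_w\leq n^{C_0},\quad\int F_w\,d\pi_n=1 .
\end{equation}

We claim that $\|P^{t_1}F_w-1\|\leq1/2$ for some $t_1=O(L+T^2)$. For $m=1$ this
follows from $\tau_n\leq C$. For $m\geq2$ we use the spectral profile argument
of \cite{GMT}. Let $F$ satisfy the bounds on $F_w$ in (\ref{eq:minor}). By
Lemma \ref{L:tube}, choose $C_1$ with $\pi_n(|y|>C_1L)\leq n^{-2C_0}$. Let
$\rho'$ be $\rho$ conditioned on $|y|\leq C_1L$. It is log-concave, and
$\int\bar Fd\rho'\leq C_2$.

For an integer $k\geq1$, the function $\Phi=(\bar F-2^kC_2)^+$ is positive on a
set of $\rho'$-measure at most $2^{-k}$. Apply (\ref{eq:iso}) to the level sets
of $\Phi^2$. The co-area and Cauchy--Schwarz inequalities give
\[
\int\Phi^2d\rho'\leq\frac{CL^2}{k^2}\int|\nabla\bar F|^2d\rho' .
\]
Moreover $\bar F^2\leq2\Phi^2+2^{k+1}C_2\bar F$, and the region $|y|>C_1L$
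contributes at most $1$ to $\|F\|^2$. By Lemmas \ref{L:tail} and
\ref{L:smooth} and (\ref{eq:compare}),
\begin{equation}\label{eq:super}
\|F\|^2\leq C_3(1+L^2/k^2)\,\cE(F)+2^kC_3 .
\end{equation}
This applies to each $P^tF_w$. Put $a_t=\|P^tF_w\|^2$. Since $0\leq P\leq1$, we
have $a_t-a_{t+1}\geq\cE(P^tF_w)$. By (\ref{eq:super}), the decreasing sequence
$a_t$ spends at most $C(1+L^2/k^2)$ steps in $(2^{k+1}C_3,2^{k+2}C_3]$. Only
$k\leq CL$ occur, so $a_t\leq4C_3$ after $O(L^2)$ steps. The bound
$\tau_n\leq CL^2$ now proves the claim.

By the claim and (\ref{eq:minor}), the laws at time $t_0+d+t_1$ from any two
starting points have common mass at least $d^{-d}/4$. Repeating this a bounded
number of times gives $t_n^{\rm mix}=O(L+T^2)$. (Q.E.D.)

\subsection{The Limit in Quasi-Regular Cases}

Now let the case be quasi-regular with $d>g$. For $i\in\Lambda_j$ put
\begin{equation}\label{eq:theta}
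\ell_j=\log|v_j|=L-\sum_{k\in\Lambda_j}y_k,\qquad
\theta_i(w)=\frac{y_i+\ell_j/k_j}{L}.
\end{equation}
Then $\theta(w)$ is the orthogonal projection of $y/L$ onto $\aff\Delta$. Let
$\omega_i$ be the orthogonal projection of the $i$th unit vector onto the
tangent space of $\Delta$. We have
\begin{equation}\label{eq:omega}
\sum_{i\in\Lambda_j}\omega_i=0,\qquad
\sum_{i\in\Lambda_j}(\omega_i\cdot\nabla h)^2=|\nabla_jh|^2 .
\end{equation}
The key observation is that
\begin{equation}\label{eq:inv}
\theta^{(i)}=\theta+\ell_j\omega_i/L\quad\mbox{does not depend on }w_i .
\end{equation}
Indeed, its $k$th entry is $y_k/L$ for $k\in\Lambda_j\setminus\{i\}$, and its
entries in $\Lambda_j$ sum to one.

A point of $(\RR\setminus\{0\})^d$ is determined by $\theta$, $v$ and $d-g$
signs. In these coordinates $dw=\prod_j|u_j|\,dy$ is a constant multiple of
$d\theta\,dv$. In the next three lemmas we consider a sequence of data along
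which $\xi_n$ tends to a fixed vector $\xi$. Let $\pi^\circ$ be the product of
$d\theta$ on $\aff\Delta$, of $\cN_\xi$, and of the uniform law on the signs.
In the variable $w$ its density is proportional to $e^{-U_\xi^\circ(v)}$. Put
$O=\Delta^\circ\times(\RR\setminus\{0\})^g$.

\begin{Lemma}\label{L:local}
We have $d\pi_n/d\pi^\circ\to1$ uniformly on compact subsets of $O$. If a
measurable $\Psi(\theta,v)$ is bounded by a polynomial in $|v|$ and $|\ell|$,
then
\[
\int\Psi\,d\pi_n\to\int_\Delta\EE_{\cN_\xi}[\Psi(\theta,v)]\,d\theta .
\]
\end{Lemma}
(Proof) The unnormalized density of $\pi_n$ in the new coordinates is
$e^{-U_n}$ on the set where all $\theta_i\geq\ell_j/(k_jL)$, and zero
elsewhere. On a compact subset of $O$ we have $|w|\leq n^{-c}$, so this density
tends uniformly to $e^{-U^\circ_\xi}$ by (\ref{eq:B2}). For
$\theta\notin\Delta$ it tends to zero. By (\ref{eq:U}) it is dominated by
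$Ce^{-c|v|^2}{\bf1}\{\min_i\theta_i\geq-|\ell|\}$, which is integrable against
every polynomial in $|v|$ and $|\ell|$. Dominated convergence proves both
claims. (Q.E.D.)

\vskip3mm
We next show that slowly relaxing functions are asymptotically functions of
$\theta$ alone.

\begin{Lemma}\label{L:compact}
Suppose $\|F_n\|\leq1$ and $L^2\cE(F_n)\leq C$. Along a subsequence, there are
bounded functions $h^{[k]}$ on $\aff\Delta$ and $h\in L^2(\Delta)$ such that
\begin{equation}\label{eq:strong}
h^{[k]}\to h\ \mbox{ in }L^2(\Delta),\qquad
\lim_{k\to\infty}\limsup_{n\to\infty}\|F_n-h^{[k]}(\theta)\|=0 .
\end{equation}
\end{Lemma}
(Proof) Fix $0<\epsilon\leq1/2$. Here $W_R=\{w\in W;\ |v|_\infty\leq R\}$.
Choose $R$ so that Lemma \ref{L:tail} holds and
$\cN_\xi(|v|_\infty>R)\leq\epsilon$. Then
$\int_{W\setminus W_R}F_n^2d\pi_n\leq\epsilon+o(1)$.

Take a finite $\delta$-net $\{z_k\}$ of $\Delta$, and partition $\RR^d$ into
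the Voronoi cells of the points $Lz_k$. The cells are convex, and the cell
containing $y$ is determined by $\theta(w)$. By Lemma \ref{L:tube}, each cell
has $\rho$-measure bounded below uniformly in $n$. On the $k$th cell
$|y-Lz_k|\leq\delta L+\dist(y,L\Delta)$. So the conditional second moment of
$|y-Lz_k|$ is at most $3\delta^2L^2$ for large $n$.

Let $h_n(\theta)$ be the step function given by the $\rho$-means of $\bar F_n$
on the cells. These means are bounded in $n$ by Lemma \ref{L:smooth}. Along a
subsequence, $h_n$ therefore converges uniformly to a step function
$h_\epsilon$. Apply (\ref{eq:KLS}) on each cell, and then
Lemma \ref{L:smooth}. This gives
\[
\limsup_n\int_{W_R}(F_n-h_\epsilon(\theta))^2d\pi_n\leq C\delta^2,
\]
with $C$ independent of $\delta$. Choose $\delta$ with $C\delta^2\leq\epsilon$.
Then $\lim_n\int_{W_R}h_\epsilon^2\,d\pi_n\leq3$. As $\theta$ and $v$ are
independent in the limit of Lemma \ref{L:local},
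$\lim_n\int_{W\setminus W_R}h_\epsilon^2\,d\pi_n\leq6\epsilon$. Altogether
\[
\limsup_n\|F_n-h_\epsilon(\theta)\|^2\leq15\epsilon .
\]
Take $\epsilon=2^{-k}$ and a diagonal subsequence. By Lemma \ref{L:local}, the
resulting step functions form a Cauchy sequence in $L^2(\Delta)$. (Q.E.D.)

\begin{Lemma}\label{L:energy}
(i) For smooth compactly supported $h$ on $\aff\Delta$,
\[
dL^2\cE(h(\theta))\leq\cE_\xi(h)+o(1),
\]
uniformly on bounded subsets of any finite-dimensional space of such
functions.\\
(ii) If (\ref{eq:strong}) holds and $L^2\cE(F_n)$ is bounded, then
$h\in H^1(\Delta)$ and
\[
\liminf_n dL^2\cE(F_n)\geq\cE_\xi(h).
\]
\end{Lemma}
(Proof) Let $\bar\ell_j=\EE_{\cN_\xi}[\ell_j\mid v_{-j}]$, so that
$|\bar\ell_j|\leq C(1+|v|)$.

(i) For $i\in\Lambda_j$, the function
$H_i=h(\theta^{(i)})-L^{-1}\bar\ell_j\,\omega_i\cdot\nabla h(\theta^{(i)})$
does not depend on $w_i$. By Taylor's formula,
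\[
L(h(\theta)-H_i)=-(\ell_j-\bar\ell_j)\,\omega_i\cdot\nabla h(\theta)
+O\bigl((\ell_j^2+\bar\ell_j^2)/L\bigr).
\]
Now use $\|h(\theta)-P_ih(\theta)\|\leq\|h(\theta)-H_i\|$,
Lemma \ref{L:local} and (\ref{eq:omega}). The bound is a convergent quadratic
form in $h$, which gives the uniformity.

(ii) Fix $j$ with $k_j\geq2$. Let $\psi=(\psi_i)_{i\in\Lambda_j}$ be a smooth
vector field, compactly supported in $\Delta^\circ$ and tangent to $\Delta_j$.
Thus $\sum_i\psi_i=0$ and $\dv\psi=\sum_i\omega_i\cdot\nabla\psi_i$. For $N>1$
let $V=\{v;\ N^{-1}\leq|v_k|\leq N\mbox{ for all }k\}$ and
\[
b(v)={\bf1}_V(v)\,\bigl(\ell_j-\EE_{\cN_\xi}[\ell_j\mid v_{-j},\,v\in V]\bigr).
\]
Under $\cN_\xi$, this bounded function has mean zero given $v_{-j}$. Also
$\EE[b\ell_j]=\EE[b^2]\leq\sigma_j^2$, and $\EE[b^2]\to\sigma_j^2$ as
$N\to\infty$ by Fatou's lemma.

Put $\Psi_i=\psi_i(\theta^{(i)})b(v)$. For large $n$ these functions are
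supported in one compact set $O'\subset O$. Along a line in direction $i$,
$v_j$ is linear in $w_i$, while $v_{-j}$ and $\theta^{(i)}$ are constant. Hence
$\int\Psi_i\,P_iF_n\,d\pi^\circ=0$. Furthermore,
\[
L\sum_{i\in\Lambda_j}\Psi_i=b(v)\,\ell_j\,\dv\psi(\theta)+O(1/L).
\]
By (\ref{eq:strong}) and Lemma \ref{L:local}, $F_n\to h$ in
$L^2(O',\pi^\circ)$. Consequently
\begin{eqnarray*}
L\sum_{i\in\Lambda_j}\int(F_n-P_iF_n)\Psi_i\,d\pi^\circ
&\to&\EE[b^2]\int_\Delta h\,\dv\psi\,d\theta,\\
\sum_{i\in\Lambda_j}\int\Psi_i^2\,d\pi^\circ
&\to&\EE[b^2]\int_\Delta|\psi|^2d\theta .
\end{eqnarray*}
Apply $s^2\geq2st-t^2$ with $s=L(F_n-P_iF_n)$ and $t=\Psi_i$ on $O'$, where
$d\pi_n/d\pi^\circ\to1$ uniformly. Then let $N\to\infty$. We find
\[
\liminf_nL^2\sum_{i\in\Lambda_j}\|F_n-P_iF_n\|^2
\geq\sigma_j^2\int_\Delta(2h\,\dv\psi-|\psi|^2)\,d\theta .
\]
Since $\sigma_j^2>0$, taking the supremum over $\psi$ shows that the weak
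gradient $\nabla_jh$ is in $L^2$ and that the left side is at least
$\sigma_j^2\int_\Delta|\nabla_jh|^2d\theta$. Sum over $j$. (Q.E.D.)

\vskip3mm\noindent{\bf (Proof of Theorem \ref{T:const})}
We pass from convergence of forms to convergence of eigenvalues in the usual
way (compare \cite{KS}). Suppose first that $\xi_n$ tends to a fixed $\xi$.
Smooth functions are dense in $H^1(\Delta)$. So Lemmas \ref{L:local} and
\ref{L:energy}(i) and the min--max principle give
$\limsup_ndL^2\gamma_{n,k}\leq\mu_k(\xi)$.

Conversely, take a subsequence that realizes the lower limit. Choose
orthonormal $F_{n,0},\dots,F_{n,k}$ on whose span
$\cE(F)\leq(\gamma_{n,k}+L^{-3})\|F\|^2$. By Lemma \ref{L:compact} they have
limits $h_0,\dots,h_k$ along a further subsequence. These are orthonormal by
(\ref{eq:strong}) and Lemma \ref{L:local}. Apply Lemma \ref{L:energy}(ii) to
each linear combination. We get $\mu_k(\xi)\leq\liminf_ndL^2\gamma_{n,k}$.

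The $\sigma_j^2$ are positive and continuous in $\xi$, so $\mu_k$ is
continuous. By compactness of $\{|\xi|\leq B\}$, it follows that
$dL^2\gamma_{n,k}-\mu_k(\xi_n)\to0$ uniformly over data satisfying
(\ref{eq:B1}) and (\ref{eq:B2}). Lemma \ref{L:form} and $\log n=2L$ give the
convergence in law. Finally, separation of variables on the product $\Delta$
gives $\mu_1=\min_{j:\,k_j\geq2}\alpha(k_j)\sigma_j^2$. (Q.E.D.)

\vskip3mm\noindent{\bf (Proof of Theorem \ref{T:test})}
Consider first the ideal Gibbs sampler on $\RR^d$ for the measure
$e^{-U^\circ_{\xi_n}(v)}dw$, started at the same point. There
$v=(1,\dots,1)$ and $\theta=\theta^0$. Its $v$-component is the Gibbs sampler
for $\cN_{\xi_n}$ that chooses $j$ with probability $k_j/d$.

A step of that chain applies an $I$-orthogonal projection to $v-I^{-1}\xi_n$
and adds independent normal noise. The kernels of these projections are the
coordinate axes, which span $\RR^g$. Couple the chain with a stationary copy
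driven by the same choices and noise. The $I$-distance between them does not
increase, and its second moment decays geometrically. The centered stationary
copy is ergodic, and its law does not depend on $\xi_n$. Hence, uniformly in
$|\xi_n|\leq B$, the moments of $v^{(t)}$ are bounded and time averages of
polynomials in $v$ converge in probability to their $\cN_{\xi_n}$-means. Each
$v_j^{(t)}$ equals $1$ or was drawn from a normal law of fixed variance, so
$\EE[(\ell_j^{(t)})^2]\leq C$ as well.

By (\ref{eq:inv}), an update of $i\in\Lambda_j$ changes $\theta$ by
$-(\ell_j^{(t+1)}-\ell_j^{(t)})\omega_i/L$. Given the past and $j$, the index
$i$ is uniform on $\Lambda_j$ and independent of the new $v_j$. So
$\theta^{(t)}$ is a martingale by (\ref{eq:omega}), and Doob's inequality gives
\[
\EE\max_{t\leq t_n}|\theta^{(t)}-\theta^0|^2\leq Ct_n/L^2 .
\]
Choose $\delta_n\to0$ with $t_n/(\delta_nL)^2\to0$. By this bound and a union
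bound for $\ell$ and $v$, the ideal run stays in
\[
S_n=\{w;\ |\theta-\theta^0|\leq\delta_n,\ |\ell|\leq\delta_nL,\ |v|\leq L^2\}
\]
with probability tending to one. On $S_n$ we have
$|y_i/L-\theta_i^0|\leq2\delta_n$ for all $i$. Therefore
$\pi_n(S_n)\leq C\delta_n$ by Lemma \ref{L:tube}.

We now compare the true and ideal updates of $w_i$ at a point of $S_n$.
Parametrize the line by the new value $v_j'$. On $|v_j'|\leq L^3$ we have
$|w'|\leq n^{-c}$, so by (\ref{eq:B2}) the two unnormalized densities have
ratio $1+O(n^{-c}L^6)$. By (\ref{eq:U}), the rest of the line has conditional
probability at most $C\exp(CL^4-cL^6)$ under either law. Thus the two samplers
can be coupled to agree for $t_n$ steps with probability tending to one.

On $S_n$ we have $\beta nK_n=U^\circ_{\xi_n}(v)+o(1)$. Under $\cN_{\xi_n}$, the
variable $U^\circ_{\xi_n}$ is half a $\chi^2_g$ variable plus a constant, and
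has variance $g/2$. Hence $\hat\lambda\to g/2$. Also, on $S_n$,
\[
\sqrt n\,f(X_l,w)=v\cdot e(X_l,0)+O(n^{-c}L^2H(X_l)).
\]
By the law of large numbers for the data and for the run,
$\hat\nu\to\frac\beta2\mathrm{tr}(I(\beta I)^{-1})=g/2$. (Q.E.D.)

\vskip3mm\noindent{\bf Example 3.} In Example 1, let the input density be
symmetric. Then $I$ is diagonal, and Theorem \ref{T:const} gives
\[
\frac{\tau_n}{(\log n)^2}\to\frac{3}{2\pi^2\,S(\sqrt\beta\,\zeta)},\qquad
S(t)=\Var(\log|t+Z|),
\]
where $\zeta$ and $Z$ are standard normal. Here $S(0)=\pi^2/8$ and
$S(t)\sim t^{-2}$ as $|t|\to\infty$. In Example 2, the Gibbs relaxation time is
bounded for odd $d$ and has order $(\log n)^2$ for even $d$.

\section{Discussion}

We consider what the results mean for the theory and for the use of MCMC.

\subsection{Theoretical point of view}

Table 1 collects the orders. In a quasi-regular case the posterior has $g$ fast
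variables $v$, which are asymptotically normal, and $m-1$ slow variables
$\theta$, which are asymptotically uniform on $\Delta$. The equality
$\lambda=\nu=g/2$ reflects the former, and the relaxation time reflects the
latter. The form (\ref{eq:limitform}) is that of independent reflected Brownian
motions on the simplices $\Delta_j$.

A Gibbs step moves $\log|w_i|$ by an amount of order one, over a range of order
$\log n$. This accounts for two factors of $\log n$. A random walk proposal
does not know the current scale of $w_i$ and must share its mass among about
$\log n$ scales. This accounts for the third. A similar loss, with a similar
harmonic step distribution, is known in blind search \cite{DRWW}.

The monomial condition depends on the coordinates, as the Gibbs sampler does,
and it cannot simply be dropped. For the density proportional to
$e^{-n(w_1-w_2)^2}$ on a square we have $m=1$, but the Gibbs sampler needs
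order $n$ steps \cite{GO}. We have not determined the relaxation time for
general analytic singularities, nor the leading constants of $t_n^{\rm mix}$
and $\inf_Q\tau_n(Q)$.

\begin{table}[tb]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $m=1$ & $m\geq2$\\
\hline
Gibbs, relaxation time & $1$ & $(\log n)^2$\\
\hline
Gibbs, worst-case mixing time & $O(\log n)$ & $(\log n)^2$\\
\hline
Best random walk Metropolis, relaxation time & $O(\log n)$ & $(\log n)^3$\\
\hline
\end{tabular}
\end{center}
\caption{Orders in Monomial Cases}
\end{table}

\subsection{Practical point of view}

A wrong estimate of $\lambda$ or $\nu$ can reveal a faulty run. By
Theorem \ref{T:test}, correct estimates do not show that the run has explored
the parameter space. Quasi-regular cases supply a second test for this purpose.
The statistic $\theta(w)$ of (\ref{eq:theta}) is easy to compute, its limit law
is uniform on $\Delta$, and the slowest modes of the Gibbs sampler are
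asymptotically functions of it.

The results also bear on tuning. When $m\geq2$, no choice of a fixed number of
normal step sizes avoids a polynomial relaxation time, whatever acceptance rate
it achieves. The proposal $Q_n^*$ uses only $n$ and $d$, and has the optimal
order in every monomial case with $m\geq2$.

\section{Conclusion}

We determined the cost of two basic samplers in quasi-regular cases and, more
generally, in monomial cases. When the multiplicity is at least two, the Gibbs
sampler relaxes and mixes in order $(\log n)^2$ steps, and the best random walk
Metropolis algorithm relaxes in order $(\log n)^3$ steps. In quasi-regular
cases the bottom of the Gibbs spectrum converges to a Neumann spectrum on a
product of simplices. The two birational invariants are reproduced before this
slow relaxation has taken place.

\end{document}
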